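# Optimizing smoothed coverage exactly: an algorithm with a factorial exponent, and lower bounds

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions la maximisation exacte de la couverture lissée pour $N$ aspects, des poids entiers écrits en unaire et un paramètre rationnel fixé $0<\lambda<1$. Nous donnons un algorithme en temps $L^{O(N!)}$, où $L$ mesure la taille de l'instance. Cet exposant est optimal, à un facteur constant près, pour les treillis qui représentent toutes les solutions optimales. Le problème est NP-difficile avec $O(\log L/\log\log L)$ aspects, et avec trois aspects si les poids sont écrits en binaire.

**Abstract.** Smoothed coverage scores a set of translation examples by how well it covers $N$ aspects of a source sentence. We study its exact maximization for integer weights, a fixed rational smoothing parameter $0<\lambda<1$, and an unrestricted number of examples. For unary weights, such as word counts, we give an algorithm running in time $L^{O(N!)}$ on instances of size $L$. We prove unconditionally that lattices representing all optimal selections need $L^{\Theta(N!)}$ states in the worst case. No algorithm of any kind finds an optimal selection in time $L^{2^{o(N\log N)}}$, unless 3-SAT with $p$ clauses can be solved in time $2^{p^{o(1)}}$. The problem is NP-hard with $O(\log L/\log\log L)$ aspects, and with three aspects if weights are written in binary. Both cases are polynomial for $\lambda=0$ and $\lambda=1$.

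**Keywords:** Translation Memories, Example Selection, Submodularity, Exact Algorithms, Lower Bounds.

## 1 Introduction

A translation system that reads several examples benefits when they complement each other. This has led to selection criteria based on covering the source sentence (Agrawal et al., 2023; Gupta et al., 2023). Bouthors, Crego & Yvon (2024) use *smoothed weighted coverage*, in which the $j$-th best example for each aspect of the source is discounted by $\lambda^{j-1}$. It interpolates between plain coverage ($\lambda=0$) and independent scoring ($\lambda=1$). They observe that the problem is NP-hard and that nothing better than enumeration is known for solving it exactly, and they turn to a greedy algorithm.

Here we ask how far enumeration can be improved. General NP-hardness does not settle this, because the usual reductions create many aspects, whereas a sentence has few aspects compared with the size of a memory. With few aspects, both endpoints $\lambda=0$ and $\lambda=1$ are easy.

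Our main contribution is to show that every rational value in between behaves very differently. For a fixed number $N$ of aspects and unary weights, the problem can be solved in polynomial time, with degree $O(N!)$ (section 4). This degree is optimal for methods that build a lattice of all optimal sets. For arbitrary algorithms it cannot be lowered to $2^{o(N\log N)}$, under a weak assumption on 3-SAT (section 5). Both directions come from the same phenomenon: geometric discounting lets one aspect impose many separate constraints, at different scales.

## 2 Related Work

In social choice, smoothed coverage is known as committee selection with a geometric ordered weighted average, with voters in the role of aspects. Skowron et al. (2016) prove it NP-hard when the number of voters is unbounded. For Boolean weights, Dudycz et al. (2020) and Barman et al. (2021) determine the best polynomial-time approximation ratio.

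The closest work is that of Bredereck et al. (2020), who take the number of voters as a parameter. They obtain fixed-parameter algorithms for several restricted settings, and W[1]-hardness for others. Yang & Wang (2023) study parameterized algorithms for Boolean weights, and Fischer et al. (2026) give conditionally tight running times for plain Boolean coverage. For fixed $0<\lambda<1$ and general integer weights, we know of no earlier pseudo-polynomial algorithm for every constant $N$, no NP-hardness result for constant $N$, and no factorial lower bound.

Several of our tools are borrowed. The decomposition into levels appears in Peters (2018), and Skowron et al. (2016) use dummy candidates to shift ranks. Dynamic programming over subsets goes back to Held & Karp (1962). Our three-aspect construction follows the style of the numerical matching reductions in Garey & Johnson (1979). Splicing paths across a cut of an expander is a standard lower-bound technique for branching programs and related circuits (Razgon, 2014; Bova et al., 2014). The new ingredient, in both the algorithm and the lower bound, is a tree indexed by orderings of the aspects.

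## 3 The Smoothed Coverage Model

An instance consists of a set $T$ of candidates, a number $1\le k\le|T|$, and weights $v_n(z)\in\{0,\dots,R\}$ for $z\in T$ and $n\in[N]$, where $R\ge1$. We put $L=N+R+|T|$.

**Definition 1 (Smoothed coverage).** For $Z\subseteq T$, let $v_{n,j}(Z)$ be the $j$-th largest of the values $v_n(z)$, $z\in Z$. Then
$$f(Z)=\sum_{n=1}^N\sum_{j=1}^{|Z|}\lambda^{j-1}v_{n,j}(Z).$$
A set is *optimal* if it maximizes $f$ among the sets of size $k$.

Every instance arises from the bag-of-words score of Bouthors et al. Take a source with $N$ words, each repeated $R$ times, and let $z$ contain $v_n(z)$ copies of word $n$ and one private word. The number of tokens is polynomially related to $L$. We call this the *unary* encoding.

Let $c_{n,t}(Z)=|\{z\in Z:v_n(z)\ge t\}|$. Since $v_{n,j}(Z)\ge t$ exactly when $j\le c_{n,t}(Z)$, we have for $0<\lambda<1$
$$f(Z)=\sum_{n=1}^N\sum_{t=1}^R\frac{1-\lambda^{c_{n,t}(Z)}}{1-\lambda}.\tag{1}$$
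In particular, raising one count from $c$ to $c+1$ adds $\lambda^c$ to $f$.

**Definition 2 (Optimal lattice).** An *optimal lattice* is a directed acyclic graph with an initial and a final state, in which each arc carries at most one candidate. Each complete path must carry $k$ distinct candidates, and the sets so obtained must be exactly the optimal sets.

Different paths may read candidates in different orders, and a set may have several paths. A longest-path dynamic program that covers all optimal sets yields such a lattice: keep the arcs that lie on a longest path.

## 4 Exact Search in a Translation Memory

### 4.1 Structure of the optimal sets

Let $\pi$ range over the sequences of distinct aspects. The aspects absent from $\pi$ are *free*, and $r(\pi)$ is their number. There are $N!/r!$ sequences with $r$ free aspects, hence fewer than $3N!$ in all.

**Definition 3 (Threshold partition).** Given a threshold $t_\pi\in\{-1,\dots,R\}$ for each nonempty sequence, start from $C_\emptyset=T$ and split each cell $C_\pi$ into:

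- $H_\pi$, the candidates with $v_n(z)>t_{\pi n}$ for some free $n$;
- for each free $n$, the cell $C_{\pi n}$ of candidates outside $H_\pi$ for which $n$ is the least free aspect with $v_n(z)=t_{\pi n}$;
- $E_\pi$, the remaining candidates, which have $v_n(z)<t_{\pi n}$ for all free $n$.

The set $H=\bigcup_\pi H_\pi$ and the sets $E_\pi$ partition $T$. All candidates in $C_\pi$ agree on the aspects that occur in $\pi$. Put $h_0=1+\lfloor\ln(NR)/(1-\lambda)\rfloor$, so that $NR\lambda^{h_0}<1$.

**Lemma 1.** *Let $0<\lambda<1$. For every optimal set $Z$ there are thresholds such that $H\subseteq Z$, and $|Z\cap E_\pi|\le r(\pi)h_0$ whenever $r(\pi)\ge1$.*

### 4.2 Maximizing coverage

Lemma 1 leads to the following procedure.

> **Algorithm 1: Exact maximization of smoothed coverage**
>
> 1. Enumerate all choices of thresholds.
> 2. For each, enumerate the integers $0\le k_\pi\le|E_\pi|$ such that $|H|+\sum_\pi k_\pi=k$, and $k_\pi\le r(\pi)h_0$ whenever $r(\pi)\ge1$.
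> 3. For each, find the best set made of $H$ and $k_\pi$ candidates from every $E_\pi$, by dynamic programming over their ranks in the free aspects.
> 4. Return the best set found.

**Theorem 1.** *For rational $0<\lambda<1$, every instance has an optimal lattice with $L^{O(N!/(1-\lambda))}$ states. This lattice and an optimal set can be computed in time $L^{O(N!/(1-\lambda))}$, times a polynomial in the bit length of $\lambda$.*

Lemma 1 and Theorem 1 are proved in Appendix B.1.

## 5 Lower Bounds

Our first lower bound needs no complexity assumption.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $N\ge3$ and every rational $0<\lambda<1$, there are instances with $N$ aspects and arbitrarily large $L$ whose optimal lattices all have at least $L^{\,cN!/\ln(1/\lambda)}$ states.*

The same construction gives hardness results for arbitrary algorithms, even when only one optimal set is required.

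**Theorem 3.** *Finding an optimal set is NP-hard in each of the following settings:*

1. *$\lambda$ is any fixed rational in $(0,1)$, weights are unary, and $N=O(\log L/\log\log L)$;*
2. *$\lambda$ is any fixed rational in $(0,1)$, weights are written in binary, and $N=3$;*
3. *$\lambda$ is part of the input, weights are unary, and $N=3$.*

**Corollary 4.** *Fix a rational $0<\lambda<1$ and use unary weights. Assume that 3-SAT with $p$ clauses cannot be solved in time $2^{p^{o(1)}}$. Then no algorithm finds an optimal set in time $L^{2^{o(N\log N)}}$. Moreover, the problem restricted to $N=o(\log L/\log\log L)$ is not NP-hard.*

None of these statements relies on the Exponential Time Hypothesis. Appendix A illustrates the construction, and Appendices B.2–B.4 contain the proofs. The easy cases used for comparison below are treated in Appendix C.

**Role of $\lambda$.** For fixed $\lambda$, the exponents in Theorems 1 and 2 match up to a constant factor. For $\lambda\ge1/2$ we have $\ln(1/\lambda)\le2(1-\lambda)$, so they also match in $\lambda$. The worst-case lattice exponent is then $\Theta(N!/(1-\lambda))$ for all $N\ge3$. It diverges as $\lambda\to1$, although the case $\lambda=1$ is solved by sorting.

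**Role of the score.** The factorial requires both smoothing and graded weights.

| Setting | States in a smallest optimal lattice, worst case |
|---|---|
| $\lambda=1$ | $L^{O(1)}$ |
| $\lambda=0$ | at most $2^NL^{O(1)}$ |
| Boolean weights | $L^{O(N)}$ |
| word counts, fixed rational $0<\lambda<1$ | $L^{\Theta(N!)}$ |

**Role of the number of aspects.** Two aspects can be handled in polynomial time, even with weights in binary and $\lambda$ in the input. Unless P = NP, the value three in Theorem 3 is therefore the smallest possible. For unary weights and fixed $\lambda$, under the assumption of Corollary 4, NP-hardness begins at $\Theta(\log L/\log\log L)$ aspects.

## 6 Conclusion

With few aspects and unary weights, smoothed coverage can be maximized asymptotically much faster than by enumeration. The price is a factorial exponent, which is unavoidable for lattices of all optimal sets. For arbitrary algorithms, our conditional bound matches only the order $N\log N$ of the logarithm of this exponent.

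These are worst-case results. The hard instances have large $k$, many repeated words and very small score differences. They do not limit approximation, nor exact search for a small fixed $k$. It remains open whether the lattice exponent keeps a lower bound $cN!$, with $c$ independent of $\lambda$, as $\lambda\to0$.

## A Illustration

By (1), maximizing $f$ means minimizing a sum of powers of $\lambda$. When several counts have a fixed total, strict convexity favors one particular split of that total. This allows the objective to test the counts.

The table shows how three aspects control the number of candidates chosen from six groups, named by the orderings of $1,2,3$. Each entry lists the groups counted by that aspect in that test.

| Test | Aspect 1 | Aspect 2 | Aspect 3 |
|---|---|---|---|
| first | 123, 132 | 213, 231 | 312, 321 |
| second | | 123 | 132 |
| third | 213 | | 231 |
| fourth | 312 | 321 | |

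The total in the first row is fixed by the budget. The total in each later row is fixed by the first test. No group appears twice in a column, so each aspect can rank its groups in row order. Dummy candidates inserted between the rows then make each test outweigh all later ones.

With $N$ aspects, this controls $N!$ groups. Stopping the tree eight levels early leaves $N!/8!$ groups, each with eight unused aspects through which it can interact with the others.

## B Proofs

### B.1 The exact algorithm

**Proof of Lemma 1.** Define the thresholds from the root downwards by
$$t_{\pi n}=\max\{v_n(y):y\in C_\pi\setminus Z\},$$
with value $-1$ if this set is empty. Then $H\subseteq Z$.

Suppose that $r(\pi)\ge1$ and $|Z\cap E_\pi|>r(\pi)h_0$. For each free $n$, mark $h_0$ elements of $Z\cap E_\pi$ with the largest values of $v_n$. Some $z\in Z\cap E_\pi$ remains unmarked. For every free $n$ we have $t_{\pi n}>v_n(z)\ge0$.

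Let $c_n$ be the number of elements of $Z$ with $v_n\ge t_{\pi n}$, and let $a$ be a free aspect minimizing $c_n$. Choose $y\in C_\pi\setminus Z$ with $v_a(y)=t_{\pi a}$, and replace $z$ by $y$. We evaluate the change using (1).

- The aspects in $\pi$ are unaffected, since $y,z\in C_\pi$.
- In aspect $a$ no count decreases, and the count at level $t_{\pi a}$ rises from $c_a$ to $c_a+1$. The gain is at least $\lambda^{c_a}$.
- In any other free aspect $n$, a count can decrease only at a level $t\le v_n(z)$, and only by one. Such a count includes $z$, the $h_0$ elements marked for $n$, and the $c_n$ elements with $v_n\ge t_{\pi n}$. These are all distinct, so the loss is at most $\lambda^{c_n+h_0}$ per level.

The total loss is at most $NR\lambda^{c_a+h_0}<\lambda^{c_a}$. This contradicts the optimality of $Z$. ∎

**Proof of Theorem 1.** Steps 1 and 2 make $L^{O(N!)}$ guesses. Fix one of them and consider an aspect $n$.

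Some selected values of $v_n$ are determined by the guess: those of $H$, and $k_\pi$ copies of the common value on $E_\pi$ for each $\pi$ containing $n$. Let $d_{n,t}$ be the number of these values that are at least $t$. The number of undetermined values is $u_n=\sum_{\pi:\,n\text{ free}}k_\pi$, and
$$U:=\sum_nu_n=\sum_\pi r(\pi)k_\pi\le h_0\sum_{r\ge1}\frac{r^2N!}{r!}<6N!\,h_0 .$$

If the undetermined values are $x_1\ge\dots\ge x_{u_n}$, then by (1) aspect $n$ contributes
$$\sum_{t=1}^R\frac{1-\lambda^{d_{n,t}}}{1-\lambda}+\sum_{j=1}^{u_n}\lambda^{j-1}\phi_n(x_j),\qquad\text{where }\ \phi_n(x)=\sum_{t=1}^x\lambda^{d_{n,t}}.\tag{2}$$
The first sum depends only on the guess. Since $\phi_n$ is nondecreasing, the second sum is the maximum over all ways of assigning the ranks $1,\dots,u_n$ to the undetermined values.

Now build a weighted acyclic graph. It first reads $H$ and collects the constant terms of (2). It then scans the sets $E_\pi$ one after another. A state records the position in the scan, the number of candidates taken from the current $E_\pi$, and the set of pairs $(n,j)$, $j\le u_n$, already used.

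A candidate $z\in E_\pi$ is either skipped or taken. Taking it uses one new pair $(n,j)$ for each free $n$, and earns $\lambda^{j-1}\phi_n(v_n(z))$ for each of these pairs. The scan may leave $E_\pi$ only after taking exactly $k_\pi$ candidates.

This graph has size at most $4^UL^{O(1)}=L^{O(N!/(1-\lambda))}$. Its paths carry exactly the sets $Z$ consistent with the guess, and the heaviest path carrying $Z$ has weight $f(Z)$.

Join the graphs of all guesses in parallel. By Lemma 1, the heaviest paths carry exactly the optimal sets. Keeping the arcs that lie on a heaviest path gives an optimal lattice. All numbers involved have bit length polynomial in $L$ and in the bit length of $\lambda$. ∎

### B.2 Expressing tests by coverage

Let $X$ be a finite set and let $1\le q\le|X|$. A *requirement* is a triple $(n,P,b)$, made of an aspect $n$, a set $P\subseteq X$ and a target $b\in\{0,\dots,q\}$. A *test* is a nonempty list of requirements. A set $Y$ *passes* the test if $|Y\cap P|=b$ for each of them.

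A sequence of tests $\tau_1,\dots,\tau_s$ is a *system of width $h$* if the following hold.

- **(a)** Requirements on the same aspect in different tests have disjoint sets.
- **(b)** Within a test, the requirements on each aspect can be ordered so that their sets are nondecreasing under inclusion, and their targets are nondecreasing and lie in an interval of length $h$.
- **(c)** Every $Y\subseteq X$ of size $q$ that passes $\tau_1,\dots,\tau_{i-1}$ satisfies $\sum_{(n,P,b)\in\tau_i}(|Y\cap P|-b)=0$.

A *solution* of the system is a set of size $q$ that passes every test.

**Lemma 2.** *Let $N\ge2$, let $0<\lambda<1$ be rational, and take a system of width $h$ with $J$ requirements. One can construct an instance with $N$ aspects, $T=X\sqcup D$ and $k=q+|D|$, together with a number $\theta$, with the following properties.*

- *Every $k$-set $Z$ has $f(Z)\le\theta$, with equality exactly when $Z=D\cup Y$ for a solution $Y$.*
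- *$R=O(J^2\lambda^{-h}/(1-\lambda)^2)$, and $|D|$ is polynomial in $J$, $q$, $h$ and $1/(1-\lambda)$.*

*With weights written in binary, the construction takes time polynomial in $N$, $|X|$, $J$, $h$, $1/(1-\lambda)$ and the bit length of $\lambda$.*

**Proof.** Put $\gamma=(1-\lambda)^2/2$. The function $\psi(x)=\lambda^x-1-x\ln\lambda$ is convex, has its minimum $0$ at $x=0$, and satisfies $\psi(-1)\ge\psi(1)\ge\gamma$. Hence, for integers $x_1,\dots,x_p$ that sum to zero and are not all zero,
$$\sum_{j=1}^p\lambda^{x_j}\ge p+\gamma.\tag{3}$$

Let $M=\lceil(J+1)/\gamma\rceil$. Let $S$ be the least integer $S\ge q$ such that
$$J(M+1)\lambda^{S-h}<1-\lambda,\tag{4}$$
and put $K=sS$. The dummy set $D$ consists of two disjoint sets $D'$ and $D''$, each of size $K$. Aspect 1 has *head* $D'$ and *reserve* $D''$. Every other aspect has head $D''$ and reserve $D'$.

*The weights.* For each aspect $n$ we build a chain of weighted sets. It starts with the head $Q_{n,0}$, of weight 1.

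For $i=1,\dots,s$, let $P_{n,i}$ and $\beta_{n,i}$ be the set and the target of the last requirement on $n$ in $\tau_i$, in the order given by (b). If there is none, take $\emptyset$ and $0$. Choose a block $B_{n,i}$ of $S-\beta_{n,i}$ reserve elements not yet used for aspect $n$, and put
$$Q_{n,i}=Q_{n,i-1}\cup B_{n,i}\cup P_{n,i}.$$
For each requirement $(n,P,b)\in\tau_i$, add to the chain the set $Q_{n,i-1}\cup B_{n,i}\cup P$, with weight
$$\big\lceil M\lambda^{\beta_{n,i}-b-h}\big\rceil=\mu\,\lambda^{\beta_{n,i}-b-h}.$$
The factor $\mu$ depends on the requirement. It lies in $[M,M+1]$, because $0\le\beta_{n,i}-b\le h$.

Define $v_n(z)$ as the total weight of the sets in this chain that contain $z$. The stated bounds on $R$, on $|D|$ and on the running time follow from these definitions.

The sets of a chain are nested. Therefore, as $t$ runs from 1 to the total weight of the chain, the level sets $\{z:v_n(z)\ge t\}$ run through the chain, each member $Q$ occurring as many times as its weight $w_Q$. By (1),
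$$(1-\lambda)f(Z)=\sum_Qw_Q-\sum_Qw_Q\lambda^{|Z\cap Q|},$$
where the sums range over all $N$ chains. Call $w_Q\lambda^{|Z\cap Q|}$ the *cost* of $Q$.

*The costs.* Suppose that $Z=D\cup Y$ and that $Y$ passes the tests before $\tau_i$. By (a), $|Z\cap Q_{n,i-1}|=K+(i-1)S$. The set attached to $(n,P,b)\in\tau_i$ thus has cost
$$\mu\,\lambda^{K+iS-h}\,\lambda^{|Y\cap P|-b}.\tag{5}$$
Define its *nominal* cost as $\mu\lambda^{K+iS-h}$, and the nominal cost of a head as $\lambda^K$. Let $\theta$ be the value of $f$ that corresponds to all costs being nominal. If $Y$ is a solution, then $f(D\cup Y)=\theta$.

Now take any other $k$-set $Z$. If $D\not\subseteq Z$, put $i=0$. Every head then costs at least $\lambda^K$, and some head costs at least $\lambda^{K-1}$.

Otherwise, let $\tau_i$ be the first test failed by $Z\setminus D$. The heads and the earlier tests have nominal cost. By (c), (3) and (5), the cost of $\tau_i$ exceeds its nominal cost by at least
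$$\lambda^{K+iS-h}\big(M(|\tau_i|+\gamma)-(M+1)|\tau_i|\big)\ge\lambda^{K+iS-h}.$$

In both cases, the heads and the first $i$ tests together exceed their nominal cost by at least $(1-\lambda)\lambda^{K+iS}$. The later tests have nonnegative cost, and by (4) their nominal costs add up to at most
$$J(M+1)\lambda^{K+(i+1)S-h}<(1-\lambda)\lambda^{K+iS}.$$
Hence $f(Z)<\theta$. ∎

### B.3 Encoding a constraint network

A *network* is a graph of maximum degree three in which each vertex has a nonempty list of allowed assignments of bits to its incident edges. We also require that every edge has an endpoint whose list permits both values on that edge. A *solution* assigns bits to all edges in a way allowed at every vertex.

**Lemma 3.** *Let $N\ge3$. From a network with $\nu$ vertices, one can construct in time polynomial in $\nu$ and $N!$ a system on $N$ aspects, of width $O(1+\nu/N!)$, whose solutions are in bijection with those of the network. Each pair $(u,\alpha)$ of a vertex and an allowed assignment has its own **marker** in $X$. The marker is selected exactly when the corresponding network solution agrees with $\alpha$ at $u$.*

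**Proof for $N\ge16$.** We first spread the vertices evenly over a tree, and then define the tests.

*Labels.* A *label* is an ordered 8-tuple of distinct aspects. Its first three consecutive pairs are its *ports*, and its last pair is its *spare pair*. There are $\Lambda=N!/(N-8)!$ labels.

Label the vertices so that each label is used at most $a=\lceil\nu/\Lambda\rceil$ times. At each vertex, attach the incident edges to distinct ports. Each ordered pair of aspects then receives at most $3a\Lambda_2$ edge ends, where $\Lambda_2=(N-2)!/(N-8)!$.

We want both ends of each edge to use the same pair. Process the edges one at a time. For an edge attached to ports $A$ and $A'$, choose an ordered 6-tuple $G$ of distinct aspects outside $A$ and $A'$. Subdivide the edge by two new vertices, labelled $(A,G)$ and $(A',G)$, each of which requires its two bits to be equal. The three resulting edges use the ports $A$, $(G_1,G_2)$ and $A'$.

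There are at least $\Lambda_4=(N-4)!/(N-10)!$ choices for $G$, and
$$\frac{\Lambda_2}{\Lambda_4}=\frac{(N-2)(N-3)}{(N-8)(N-9)}<4.$$
Choose $G$ to minimize the number of new vertices already labelled $(A,G)$ or $(A',G)$. By averaging, this number is at most $6a\Lambda_2/\Lambda_4<24a$. At the end, each label is therefore carried by at most $a+24a+2\le27a$ vertices. The solutions of the subdivided network correspond bijectively to those of the original one.

*Leaves.* A *leaf* is a sequence of $N-8$ distinct aspects. Each set of eight aspects is omitted by $(N-8)!$ leaves and is ordered by $8!$ labels. Since $N\ge16$, we can give each label $(N-8)!/8!$ leaves of its own, all of which omit its aspects. Distribute the vertices with that label evenly among these leaves. Each leaf then holds at most
$$h=\left\lceil\frac{27a\cdot8!}{(N-8)!}\right\rceil=O(1+\nu/N!)$$
vertices.

*Tests.* For each vertex $u$ of the subdivided network, let $X_u$ be the set of pairs $(u,\alpha)$ with $\alpha$ allowed. Let $X=\bigcup_uX_u$, and let $q$ be the number of vertices. For a sequence $\pi$, let $q_\pi$ be the number of vertices whose leaf begins with $\pi$, and let $X_\pi$ be the union of their sets $X_u$. We use the following tests, in this order.

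1. **Tree tests.** For each $\pi$ of length less than $N-8$, in order of increasing length, one test consists of $(n,X_{\pi n},q_{\pi n})$ for all free $n$. Its sets partition $X_\pi$. We have $|Y\cap X_\pi|=q_\pi$ by an earlier test, or by $|Y|=q$ at the root. So (c) holds.

2. **Leaf tests.** Take a nonempty leaf with vertices $u_1,\dots,u_p$ and spare pair $(n,n')$. Its test contains, for $j=1,\dots,p$,
$$(n,\ X_{u_1}\cup\dots\cup X_{u_j},\ j)\quad\text{and}\quad(n',\ X_{u_{j+1}}\cup\dots\cup X_{u_p},\ p-j).$$
By the tree tests, these two counts sum to $p$, which gives (c). The test is passed exactly when one element is selected from each $X_{u_j}$.

3. **Edge tests.** Take an edge $uu'$ with port $(n,n')$. Let $P$ consist of the elements of $X_u$ that give this edge bit 1 and the elements of $X_{u'}$ that give it bit 0. The test consists of
$$(n,P,1)\quad\text{and}\quad(n',(X_u\cup X_{u'})\setminus P,1).$$
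By the leaf tests, the counts sum to 2, which gives (c). The test is passed exactly when the two endpoints agree on the bit.

Property (b) holds with width $h$. To check (a), fix an element of $X_u$ and an aspect $n$. If $n$ occurs in the leaf of $u$, the element is counted on aspect $n$ in exactly one tree test and nowhere else. If $n$ is in the spare pair of $u$, it can be counted only in the test of that leaf. If $n$ is in a port of $u$, it can be counted only in the test of the edge attached there. So (a) holds.

The solutions of the system are those of the subdivided network. The markers are the elements $(u,\alpha)$ of the original vertices.

**Proof for $3\le N<16$.** Here $N!$ is bounded, so it suffices to obtain width $O(\nu)$ using aspects 1, 2 and 3.

*An exact cover problem.* Orient the edges. Create two points $e^0,e^1$ for each edge $e$, and $4-\deg u\ge1$ private points for each vertex $u$. Number the points $1,\dots,4\nu$.

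To an allowed pair $(u,\alpha)$, associate the 4-set consisting of the private points of $u$, the point $e^{\alpha(e)}$ for each outgoing edge $e$, and the point $e^{1-\alpha(e)}$ for each incoming edge $e$. The exact covers by these sets correspond bijectively to the solutions of the network. There are $m$ sets, where $\nu\le m\le8\nu$. Each point $i$ lies in $m_i\ge1$ of them.

*Triples of sum zero.* Put $g=4\nu+1$ and $(d_0,\dots,d_5)=(0,1,2,3,4,0)$. For the $\ell$-th set $\{i_1<\dots<i_4\}$, put $i_5=g$ and
$$\rho_0=200g\ell,\qquad\rho_j=-\rho_{j-1}-10i_j\quad(1\le j\le5).$$
Let $X$ consist of the elements $(\ell,j,\varepsilon)$ with $1\le\ell\le m$, $1\le j\le5$ and $\varepsilon=\pm1$. Each element carries three numbers of sum zero:
$$\rho_{j-1}-\varepsilon d_{j-1},\qquad\rho_j+\varepsilon d_j,\qquad10i_j-\varepsilon(d_j-d_{j-1}).$$
Of the first two numbers, the one whose index on $\rho$ is even is coordinate 1, and the other is coordinate 2. The last number is coordinate 3.

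Call $\rho_0,\ \rho_1\pm1,\ \dots,\ \rho_4\pm4,\ \rho_5$ the *nodes* of $\ell$. Within each coordinate, all nodes are distinct. For a single $\ell$, this follows from $\rho_j-\rho_{j+2}\ge10$. For different values of $\ell$, it follows from $|\rho_j-(-1)^j200g\ell|\le50g$.

For $n=1,2$, let $A_n$ contain each node of coordinate $n$ once. Let $A_3$ be the multiset that contains:

- for each point $i$, one copy of $10i-1$ and $m_i-1$ copies of $10i+1$;
- $\nu$ copies of $10g+4$ and $m-\nu$ copies of $10g-4$.

Each $A_n$ has $q:=5m$ elements. The three multisets together sum to zero. Indeed, the nodes of $\ell$ sum to $-10\sum_ji_j$, and over all $\ell$ this cancels the terms $10i$ and $10g$ in $A_3$. What remains is
$$\sum_{i=1}^{4\nu}(m_i-2)+4\nu-4(m-\nu)=0.$$

*The test.* All the numbers above lie in $[-W,W]$ for an integer $W=O(\nu^2)$. We use a single test. For each $n\le3$ and each integer $-W<t\le W$, it has a requirement on aspect $n$. The set consists of the elements whose coordinate $n$ is at least $t$, and the target is the number of members of $A_n$ that are at least $t$.

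For every $q$-set, the counts sum to $3qW$, and so do the targets. We thus have a system of width $q\le40\nu$. Its solutions are the $q$-sets whose three coordinates form the multisets $A_1,A_2,A_3$.

The node $\rho_0$ occurs only in $(\ell,1,\pm1)$. For $1\le j\le4$, the node $\rho_j+\varepsilon d_j$ occurs only in $(\ell,j,\varepsilon)$ and $(\ell,j+1,-\varepsilon)$. A solution uses each node exactly once. For each $\ell$, it therefore selects exactly the five elements $(\ell,j,\varepsilon_\ell)$, for a single sign $\varepsilon_\ell$.

Each value $10i-1$ is used once in coordinate 3, so the sets with $\varepsilon_\ell=+1$ form an exact cover. Conversely, an exact cover has $\nu$ sets, and its signs produce precisely $A_1,A_2,A_3$. The markers are the elements $(\ell,1,+1)$. ∎

### B.4 The lower bounds

Lemmas 2 and 3 turn a network with $\nu$ vertices into an instance with $N$ aspects such that
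$$\nu\le L\le\mathrm{poly}\Big(\nu,\ N!,\ \tfrac1{1-\lambda}\Big)\cdot\lambda^{-C(1+\nu/N!)},\tag{6}$$
where $C$ is an absolute constant. The maximum of $f$ equals $\theta$ exactly when the network has a solution. In that case, the optimal sets correspond bijectively to the solutions.

**Proof of Theorem 2.** We use the following result of Bollobás (1988). There is $c_0>0$ such that, for every sufficiently large even $\nu$, some cubic graph on $\nu$ vertices has at least $c_0\nu$ edges across every partition of its vertices into equal halves.

Turn this graph into a network by allowing at most one incident bit 1 at each vertex. Its solutions are the matchings. Take any optimal lattice of the resulting instance. Every complete path reads exactly one marker for each vertex. For each matching, fix a path that represents it, and assign the matching to a state of that path at which exactly $\nu/2$ markers have been read.

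Suppose that two matchings are assigned to the same state. The prefix of the first path, followed by the suffix of the second, is a complete path, so it represents a matching. It has one marker per vertex, so the two prefixes concern the same half of the vertices. The new matching agrees with the first matching at the vertices of this half, and with the second at all other vertices. Hence the two matchings agree on every edge across the partition. Each state thus prescribes the bits of a fixed set of at least $c_0\nu$ edges for all matchings assigned to it.

Draw a random matching as follows. Mark each edge independently with probability $1/2$, and keep a marked edge if none of its four neighbors is marked. Each edge is kept with probability $1/32$. Edges at pairwise distance at least three in the line graph depend on disjoint sets of marks, so their bits are independent. A ball of radius two in the line graph has at most 13 members. Any set of $c_0\nu$ edges therefore contains at least $c_0\nu/13$ edges with independent bits.

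It follows that the random matching is assigned to any given state with probability at most $(31/32)^{c_0\nu/13}$. The lattice thus has at least $\exp(c_1\nu)$ states, for an absolute constant $c_1>0$.

For fixed $N$ and $\lambda$ and large $\nu$, (6) gives $\ln L\le2C\nu\ln(1/\lambda)/N!$. The theorem follows with $c=c_1/(2C)$. ∎

**Proof of Theorem 3.** Given a 3-SAT formula with $p$ clauses, create a vertex for each clause and for each occurrence of a variable. Join each occurrence to its clause and to the next occurrence of the same variable. An occurrence vertex requires its bits to be equal, and a clause vertex requires its bits to satisfy the clause. This network has $p\le\nu\le4p$ vertices, and it has a solution exactly when the formula is satisfiable. We apply the construction with three choices of parameters.

1. Take the least $N\ge3$ with $N!\ge\nu$. Then $N!=O(\nu^2)$ and $N=O(\log\nu/\log\log\nu)$. By (6), $\nu\le L\le\nu^{O(1)}$.
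2. Take $N=3$. The number of candidates is polynomial in $\nu$, and the weights have $O(\nu)$ bits.
3. Take $N=3$ and $\lambda=\nu/(\nu+1)$. The last factor in (6) is bounded, so $L=\nu^{O(1)}$.

In each case the reduction takes polynomial time, and comparing the optimum with $\theta$ decides satisfiability. ∎

**Proof of Corollary 4.** In the first reduction above, $N\log N=O(\log p)$ and $L=p^{O(1)}$. An algorithm running in time $L^{2^{o(N\log N)}}$ would therefore solve 3-SAT in time $2^{p^{o(1)}}$.

If $N=o(\log L/\log\log L)$, then $N!=L^{o(1)}$, and Algorithm 1 runs in time $2^{L^{o(1)}}$. A polynomial reduction from 3-SAT to this case would again solve 3-SAT in time $2^{p^{o(1)}}$. ∎

## C Complements

For completeness, we give the standard arguments for the easy cases used in section 5.

**The endpoints and Boolean weights.** Scan the candidates, recording the position and the number taken. For $\lambda=1$ this is enough, because $f$ is additive.

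For $\lambda=0$, also record the set of aspects already credited. A selected candidate may claim any set of uncredited aspects, and it earns its weights on them. This gives $2^NL^{O(1)}$ states and a running time of $3^N$ times a polynomial in the binary input size.

For Boolean weights, record instead the $N$ counts $c_{n,1}$, which determine $f$. This gives $L^{O(N)}$ states. In all three cases, the heaviest paths form an optimal lattice.

**Two aspects.** Build a flow network with three layers of unit-capacity nodes: the $k$ ranks of aspect 1, the candidates, and the $k$ ranks of aspect 2. The arc from rank $i$ to candidate $z$ earns $\lambda^{i-1}v_1(z)$. The arc from $z$ to rank $j$ earns $\lambda^{j-1}v_2(z)$. An integral flow of value $k$ selects a $k$-set $Z$ and ranks it twice, and the best pair of rankings earns $f(Z)$. A minimum-cost flow computation, with the earnings negated, therefore finds an optimal set in polynomial time.
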